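# Sharp Recovery Thresholds for Rank Aware Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Gaussian measurements the rank aware greedy algorithms RA-OMP and RA-ORMP need to recover a jointly $k$-sparse matrix with $n$ rows and rank $r$. With $\psi(x)=x-\log(1+x)$, the transition occurs at $m=k\max\{1,\psi^{-1}(2L/r)\}$. Here $L=\log n$ if every selection must be correct, and $L=\log(n/k)$ if the algorithm runs until its residual vanishes. No greedy pursuit can lower the second threshold, even by searching exhaustively over $o(k)$ atoms at each step. The sufficient conditions are non-asymptotic and apply to every fixed coefficient matrix in general position.

**Index Terms**

Multiple measurement vectors, greedy algorithms, rank, phase transition.

## I. Introduction

In the sparse multiple measurement vector (MMV) problem, a matrix $X\in\mathbb R^{n\times r}$ with $k$ nonzero rows must be found from $Y=\Phi X$, where $\Phi\in\mathbb R^{m\times n}$. Linearly independent columns make the task easier. At rank $k$, MUSIC needs only $k+1$ measurements [5], and rank aware pursuits [2], [3], [4] carry part of this advantage to lower ranks.

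Blanchard and Davies [1] proved that two such pursuits, RA-OMP+MUSIC and RA-ORMP, succeed with probability $1-\delta$ for Gaussian $\Phi$ when

$$m\ge Ck\left(\tfrac1r\log(n/\sqrt\delta)+1\right),\tag{1}$$

with an unspecified constant $C$. Their experiments also showed a phase transition along a line in the $(r,\log n)$ plane.

This paper locates that transition. Define

$$\psi(x)=x-\log(1+x),\qquad m^*(L)=k\max\{1,\psi^{-1}(2L/r)\}.\tag{2}$$

Let $k\to\infty$ and $n/k\to\infty$, with $\min\{r,\log n\}=o(k)$. Theorem 11 shows that, up to a factor $1+o(1)$:

- $m^*(\log n)$ measurements are necessary and sufficient for the algorithms of [1] to make only correct selections.
- $m^*(\log(n/k))$ measurements suffice for RA-OMP and RA-ORMP if they may run for $o(k)$ further iterations.
- $m^*(\log(n/k))$ measurements are necessary for greedy pursuits with arbitrary selection rules.

For $r=o(L)$ we have $m^*(L)\sim 2kL/r$. For $r\ge 2L/\psi(1)$ we have $m^*(L)=k$, the number needed when the support is known. Theorem 5 is a finite-size sufficient condition that contains (1). Theorem 6 shows that at logarithmic rank RA-ORMP needs only $k+O(\log n)$ measurements, a property that RA-OMP+MUSIC does not share.

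## II. Notation and Problem Formulation

Let $\Lambda=\operatorname{supp}(X)$ and $|\Lambda|=k>r$. As in [1], $X$ is independent of $\Phi$ and in *general position*: any $r$ of its nonzero rows are linearly independent. Scaling $\Phi$ does not affect the selections, so we take its entries to be i.i.d. $\mathcal N(0,1)$. Its columns $\varphi_i$ are the atoms, and an atom is *correct* if $i\in\Lambda$.

We write $\Phi_\Omega$ for a set of columns and $X_\Omega$ for a set of rows. The orthogonal projector onto the range of $\Phi_\Omega$ is $P_\Omega$, and $P_\Omega^\perp=I-P_\Omega$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\gamma$ is standard Gaussian measure on $\mathbb R^m$. Put

$$x=m/k,\qquad D=\tfrac r2\psi(x).$$

The function $\psi$ is convex and $\psi(y)/y^2$ is decreasing. Hence

$$a^2\psi(y)\le\psi(ay)\le a\psi(y)\quad(0\le a\le1),\qquad 2D\le rx\le 7D\quad(x\ge1).\tag{3}$$

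We use four standard facts.

**(F1)** [11] The events $\chi^2_d\ge d+2\sqrt{du}+2u$ and $\chi^2_d\le d-2\sqrt{du}$ each have probability at most $e^{-u}$. In particular, for $0<\theta\le1$, the events $\chi^2_d\ge(1+\theta)d$ and $\chi^2_d\le(1-\theta)d$ each have probability at most $e^{-\theta^2d/8}$.

**(F2)** For $t\ge r$ let $\Psi(t)=\frac r2\psi(t/r-1)$. This function is convex, $\Psi(r)=0$ and $0\le\Psi'\le\frac12$. For an absolute $c_0>0$,

$$c_0t^{-1}e^{-\Psi(t)}\le\mathbb P\{\chi_r^2\ge t\}\le e^{-\Psi(t)}.$$

The upper bound is Chernoff's. The lower bound follows from Stirling's formula on integrating the density over $[t,t+1]$.

**(F3)** [12] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.

**(F4)** [12] A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

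## III. Greedy MMV Algorithms

Suppose that $\Omega$ has been selected. Let $N=m-|\Omega|$, and let $U_\Omega$ be an orthonormal basis for the range of the residual $P_\Omega^\perp Y$. The algorithms of [2] give a vector $g$ the score

$$f_\Omega(g)=\|U_\Omega^Tg\|^2\quad\text{(RA-OMP)},\qquad f_\Omega(g)=N\frac{\|U_\Omega^Tg\|^2}{\|P_\Omega^\perp g\|^2}\quad\text{(RA-ORMP)},$$

with $0/0=0$. The factor $N$ only puts the two scores on a common scale.

Starting from $\Omega_0=\emptyset$, each iteration adds an index attaining $q_\Omega=\max_{i\notin\Omega}f_\Omega(\varphi_i)$. The algorithm stops when the residual vanishes, after at most $m$ iterations, and returns the least squares fit. Ties are resolved by a uniformly random ordering of the indices, drawn in advance. RA-OMP+MUSIC makes $k-r$ RA-OMP selections and then adds the $r$ unselected atoms closest to the range of $[Y,\Phi_\Omega]$.

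Our main lower bound applies to a much larger class.

**Definition 1.** A *greedy pursuit with block size $b$* selects at each step the $b$-tuple of unselected atoms that maximizes a score, with ties resolved lexicographically in the random ordering. The score may be any measurable function of $Y$, the candidate columns and the ordered list of columns already selected. Stopping may depend on $Y$ and that list. The output is supported on the selected indices.

All three algorithms above have this form with $b=1$. An arbitrary score may ignore earlier choices, so a pursuit may also discard atoms. We count every atom it ever selects.

The closest earlier results are sufficient conditions. For $r=1$, Fletcher and Rangan [7] sharpened the analysis of Tropp and Gilbert [6] to $m\ge(2+\epsilon)k\log(n-k)$. Kim, Lee and Ye [3] gave large system conditions for the RA-OMP stage in two regimes:

- For fixed $r$, they require $m>(2+\epsilon)k\log(n-k)/r$.
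- For $\log n=o(r)$, they require $m/k$ to exceed a constant that tends to 4 as $r/k\to0$ and to 1 as $r/k\to1$.

Guarantees based on restricted isometries appear in [4], [8], [9]. Extra iterations were exploited for OMP in [10] and for RA-ORMP in [8], [9]. None of these works gives the curve (2) or a matching converse.

## IV. Sparse MMV Recovery by RA-OMP and RA-ORMP

For a set $\Omega$ write $S=\Lambda\setminus\Omega$, $s=|S|$ and $\rho=\min\{r,s\}$. Following [1], we bound the best correct score by an average. The average turns out to have an explicit law.

**Lemma 1.** *Fix $\Omega$ with $1\le s\le N$. Almost surely $U_\Omega$ has $\rho$ columns, and*

$$\|U_\Omega^T\Phi_S\|_F^2\sim\chi^2_{\rho(N+s-\rho)},\qquad \|P_\Omega^\perp\Phi_S\|_F^2\sim\chi^2_{Ns}.$$

*The second quantity minus the first is distributed as $\chi^2_{(N-\rho)(s-\rho)}$.*

*Proof:* Condition on $\Phi_\Omega$. In an orthonormal basis for the range of $P_\Omega^\perp$, the matrix $P_\Omega^\perp\Phi_S$ is an $N\times s$ standard Gaussian matrix $G$. By general position $X_S$ has rank $\rho$. Choose an orthogonal matrix $[Q,Q']$ in which $Q$ spans the range of $X_S$.

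Then $U=U_\Omega$ spans the range of $GQ$, which is independent of $GQ'$. Thus $\|U^TG\|_F^2=\|GQ\|_F^2+\|U^TGQ'\|_F^2$ is a sum of independent chi-squared variables with $N\rho$ and $\rho(s-\rho)$ degrees of freedom. The rest of $\|G\|_F^2$ is $\|(I-UU^T)GQ'\|_F^2$. □

Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$ and an integer $1\le v\le n$. We will allow fewer than $v$ incorrect selections. Put

$$L=\log\frac{en}{v}+\frac1v\log\frac2\delta,$$

and consider the conditions

$$m\ge(1+\epsilon)k,\qquad m\ge CvL,\qquad \frac r2\,\psi\!\left(\frac mk\right)\ge(1+\epsilon)L+C.\tag{4}$$

Set $\eta=\epsilon/64$ and $\theta=\eta\epsilon/24$. The positive constants $c,K$ below depend only on $\epsilon$ and may change between lines. The constant $C=C(\epsilon)$ is chosen last and sufficiently large. By (3) and (4), each of $v$, $\log n$, $vL$ and $k/r$ is at most $m/C$.

Call $\Omega$ *admissible* if $s\ge1$ and $|\Omega\setminus\Lambda|<v$. Such a set satisfies

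$$N-s\ge m-k-v\ge\epsilon m/4.\tag{5}$$

**Lemma 2.** *Assume (4). There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which $\|\varphi_i\|^2\le2m$ for all $i$, and on which every admissible $\Omega$ has residual rank $\rho$ and satisfies*

$$q_\Omega\ge(1-2\theta)\frac{\rho(N+s-\rho)}s,\qquad \sigma_{\min}(\Phi_{\Lambda\cup\Omega})\ge\frac{\epsilon\sqrt m}8.\tag{6}$$

*Proof:* There are at most $(en/v)^v\le e^{m/C}$ choices of $\Omega\setminus\Lambda$. For given $s$ there are at most $\min\{k^s,2^k\}\le e^{\rho m/C}$ choices of $S$. By Lemma 1, (F1) and (5), the bounds

$$\|U_\Omega^T\Phi_S\|_F^2\ge(1-\theta)\rho(N+s-\rho),\qquad \|P_\Omega^\perp\Phi_S\|_F^2\le(1+\theta)Ns$$

fail for a given $\Omega$ with probability at most $2e^{-c\rho m}$. They imply the first part of (6). Indeed, $q_\Omega$ is at least $\|U_\Omega^T\Phi_S\|_F^2/s$ for RA-OMP, and at least $N\|U_\Omega^T\Phi_S\|_F^2/\|P_\Omega^\perp\Phi_S\|_F^2$ for RA-ORMP.

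Since $\sqrt m-\sqrt k\ge\epsilon\sqrt m/4$ and $v\le m/C$, (F3) shows that the second part fails with probability at most $2e^{-cm}$ for each choice of $\Omega\setminus\Lambda$. The norm bounds fail with probability at most $ne^{-m/8}$. For large $C$, the union bound gives a total of at most $e^{-cm}\le e^{-vL}\le\delta/2$. □

A union bound over iterations would cost an extra $\log k$ and lose the sharp constant. The next lemma avoids it. It extends to subspaces the Brownian motion idea of [7].

**Lemma 3.** *Let $U\in\mathbb R^{m\times r}$ have orthonormal columns, and let $P_0\preceq\dots\preceq P_h$ be orthogonal projectors with $\|P_hU\|^2\le\eta<1$. Let $U_j$ be an orthonormal basis for the range of $(I-P_j)U$. For $g\sim\gamma$,*

$$\mathbb P\Big\{\max_j\|U_j^Tg\|^2\ge t\Big\}\le2\,\mathbb P\{\chi^2_r\ge(1-\eta)t\}.$$

*Proof:* Put $R_j=(I-P_j)U$, $M_j=R_j^TR_j$ and $Z_j=M_j^{-1}R_j^Tg$. Then $(1-\eta)I\preceq M_j\preceq I$, so $\|U_j^Tg\|^2=Z_j^TM_jZ_j\le\|Z_j\|^2$.

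For $i\le j$ we have $R_i^TR_j=M_j$, and hence $\mathbb E Z_iZ_j^T=M_i^{-1}$. The Gaussian sequence $(Z_j)$ therefore has independent symmetric increments. Lévy's inequality [13, Prop. 2.3] gives $\mathbb P\{\max_j\|Z_j\|^2\ge t\}\le2\mathbb P\{\|Z_h\|^2\ge t\}$. Finally, $Z_h$ has covariance $M_h^{-1}\preceq(1-\eta)^{-1}I$. □

After an incorrect selection, the residual depends on the incorrect atoms. We handle this with a discrete form of the stopping set principle for point processes [14].

**Lemma 4.** *Let $g_1,\dots,g_{n'}$ be independent with law $\gamma$. Let $\emptyset=A_0\subset A_1\subset\dots\subset A_B$ be random sets. At stage $j$ the indices and positions of the points in $A_j$ are revealed, and $A_{j+1}$ is determined by what has been revealed so far. Then, for $0<p<1$,*

$$\mathbb P\{\gamma(A_B)\le p\text{ and }A_B\text{ contains at least }v\text{ points}\}\le\binom{n'}vp^v.$$

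*Proof:* Freeze the sequence just before its measure would exceed $p$, and put $a_j=\gamma(A_j)$. By induction on $j$, the unrevealed points are conditionally independent with law $\gamma(\,\cdot\mid A_j^c)$.

Give a point the weight 1 if it lies in $A_j$, and $(p-a_j)/(1-a_j)$ otherwise. For an unrevealed point, the conditional mean of its next weight is

$$\frac{a_{j+1}-a_j}{1-a_j}+\frac{1-a_{j+1}}{1-a_j}\cdot\frac{p-a_{j+1}}{1-a_{j+1}}=\frac{p-a_j}{1-a_j}.$$

The product of the weights of $v$ specified points is thus a nonnegative martingale starting at $p^v$. It equals 1 once they are all revealed. Sum over the choices of $v$ points. □

These lemmas yield the recovery guarantee.

**Theorem 5 (RA-OMP and RA-ORMP recovery).** *For every $\epsilon\in(0,1]$ there is a constant $C$ with the following property. If $X$ is in general position and (4) holds, then with probability at least $1-\delta$ RA-OMP makes fewer than $v$ incorrect selections and returns $X$ within $k+v-1$ iterations. The same holds for RA-ORMP and, when $v=1$, for RA-OMP+MUSIC.*

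*Proof:* We construct a set $A$ that contains every incorrectly selected atom, and show that $\gamma(A)\le e^{-L}$ on $\mathcal G$.

*Step 1: levels.* Call an admissible set *early* if $s\ge r/\eta$, and *late* otherwise. For an early set, $\rho=r\le\eta s$ and $N/s\ge(m-v)/k\ge(1-\eta)x$. On $\mathcal G$, (6) gives

$$q_\Omega\ge\tau:=(1-2\eta)r(1+x).$$

For a late set, $\rho\ge\eta s$. By (5), the number $\rho+(\rho/s)(N-\rho)$ lies between $\rho+6\theta m$ and $m$. Hence $q_\Omega\ge\rho+4\theta m$ on $\mathcal G$.

The *levels* of an early set are the numbers $2^\ell\tau\le2m$ with $\ell=0,1,\dots$. A late set has the single level $\rho+4\theta m$.

*Step 2: exploration.* Condition on $\Phi_\Lambda$ and on the ordering used for ties, and start with $A=\emptyset$. Given an admissible $\Omega_j$, go through its levels $t$ in decreasing order. At each level, add $\{g:f_{\Omega_j}(g)\ge t\}$ to $A$ and reveal the incorrect atoms in that set. Stop at the first level $t_j$ reached by an unselected atom. The winning atom is then correct or revealed, so $\Omega_{j+1}$ is known. End the exploration if no level is reached or the new set is inadmissible. This procedure meets the hypotheses of Lemma 4.

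On $\mathcal G$ some level is always reached, and all scores of atoms are at most $2m$. Early steps therefore satisfy $t_j\le q_{\Omega_j}<2t_j$. The exploration ends at an index $j^*\le k+v-1\le m$, in one of two ways. Either $A$ contains $v$ incorrect atoms, or $\Omega_{j^*}$ consists of $\Lambda$ and fewer than $v$ other indices. In the second case the selected columns are independent by (6), so the algorithm stops and returns $X$.

*Step 3: the measure of $A$.* Fix an outcome in $\mathcal G$, so that the whole path is fixed. Let $E$ be the set of $g$ with $\|P_{\Omega_j}^\perp g\|^2<(1-\theta)(m-j)$ for some $j<j^*$. By (F1) and (5), $\gamma(E)\le me^{-cm}$. For either algorithm,

$$A\subset E\cup\bigcup_{j<j^*}H_j,\qquad H_j=\{g:\|U_{\Omega_j}^Tg\|^2\ge(1-\theta)t_j\}.$$

At a late step $(1-\theta)t_j\ge\rho+3\theta m$, so $\gamma(H_j)\le e^{-\theta^2m}$ by (F1).

Consider an early step with $t_j=t$. All scores are below $2t$, and $\|\varphi_i\|^2/N\le8/\epsilon$. Hence $\|U_{\Omega_j}^T\varphi_i\|^2\le16t/\epsilon$ for every $i$, and this quantity vanishes for $i\in\Omega_j$. We bound a joint projection by individual correlations, as in [15]. For $j<j'<j^*$,

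$$\|P_{\Omega_{j'}}U_{\Omega_j}\|^2\le\frac{\|\Phi_{\Omega_{j'}}^TU_{\Omega_j}\|_F^2}{\sigma_{\min}^2(\Phi_{\Omega_{j'}})}\le\frac{2^{10}(j'-j)t}{\epsilon^3m}.$$

This is at most $\eta$ throughout a window $j\le j'\le j+cm/t$, so Lemma 3 applies on that window.

Cover the early steps of level $t$ by such windows, starting each window at the first uncovered step of that level. At most $1+t/c\le Kt$ windows are needed. By Lemma 3 and (F2), the union of the corresponding sets $H_j$ has measure at most $Kt\,e^{-\Psi((1-2\eta)t)}$.

Since $x\ge1$, we have $(1-2\eta)\tau\ge r(1+(1-8\eta)x)$. Convexity of $\Psi$ and (3) give

$$\Psi\big((1-2\eta)2^\ell\tau\big)\ge2^\ell(1-8\eta)^2D\ge2^\ell(1-\epsilon/4)D.$$

Summing over $\ell$ and using $\tau\le14D$, we obtain

$$\gamma(A)\le2me^{-cm}+KDe^{-(1-\epsilon/4)D}\le e^{-L}.$$

The last inequality holds for large $C$ because $m,D\ge C$, $L\le m/C$ and $L\le(1-\epsilon/2)D$.

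By Lemmas 2 and 4, the failure probability is at most $\delta/2+(en/v)^ve^{-vL}=\delta$.

Finally, after $k-r$ correct selections $X_S$ is invertible, so $[Y,\Phi_\Omega]$ spans the range of $\Phi_\Lambda$. Since $m>k$, almost surely no incorrect atom lies in this range, and MUSIC completes the support. □

Taking $\epsilon=v=1$ and using (3) recovers (1). If $n/k$ is bounded, we may instead take $v$ to be a small multiple of $k$ and $\delta=2e^{-v}$. A rank depending only on $\epsilon$ and the bound on $n/k$ then gives recovery from $(1+\epsilon)k$ measurements, with exponentially small failure probability.

For RA-ORMP the margin $\epsilon k$ can be reduced to a logarithm.

**Theorem 6.** *There is an absolute constant $C$ such that, if $X$ is in general position and $\min\{r,m-k\}\ge C\log(n/\delta)$, then RA-ORMP recovers $X$ in $k$ iterations with probability at least $1-\delta$.*

*Proof:* As in [6], run the algorithm on the correct atoms alone. This run is independent of the incorrect atoms, and it suffices that none of them ever reaches the winning score. When $s\le r$, the correct atoms attain the largest possible score $N$. Almost surely no incorrect atom does, since $N>s$.

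For $s>r$, put $\mu=\min\{r,m-k\}$, $y=1-r/s$ and $a=N-r\ge\max\{\mu,sy\}$. The score is an increasing function of

$$F(g)=\frac{\|U_\Omega^Tg\|^2}{\|P_\Omega^\perp g\|^2-\|U_\Omega^Tg\|^2}.$$

Fix $S$. By Lemma 1 and (F1), except with probability $2e^{-\mu s/800}$, the numerators of its atoms sum to at least $0.9\,rs(1+y)$ and their denominators sum to at most $as(y+0.1)$. In that case

$$\max_{i\in S}F(\varphi_i)\ge\frac{0.9(1+y)}{y+0.1}\cdot\frac ra\ge1.6\,\frac ra.$$

At a given step, an incorrect atom has $F\le1.1r/(0.9a)<1.6\,r/a$ except with probability $2e^{-\mu/800}$. The total failure probability is at most $2\sum_{s\ge2}(ke^{-\mu/800})^s+2nke^{-\mu/800}$, which is at most $\delta$ for large $C$. □

Theorem 6 is false for RA-OMP+MUSIC. Take $r=k-1$, $n=k^4$ and $m=k+\lfloor\sqrt k\rfloor$. By (F1), with probability tending to one, all correct atoms have squared norm below $t=r+3\sqrt{r\log k}$. By (F2), each incorrect atom has initial score above $t$ with probability at least $ck^{-13/4}$, independently given $Y$. So the first selection is incorrect with probability tending to one.

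## V. Limits of Sparse MMV Recovery by Greedy Pursuits

In Lemmas 7–10 we assume that $k\to\infty$, $m\ge k$ and $r=o(k)$, and that $r$ is either constant or tends to infinity.

Given $\epsilon\in(0,1)$, choose a sufficiently small $\eta>0$, and then a sufficiently small $\beta>0$. If $r$ is constant, $\beta$ may depend on it. Put $h=\lceil\beta k\rceil$. The constants in $O(\eta)$ are absolute, while $K$ may depend on all these fixed parameters. Throughout, $T$ denotes a subset of $\Lambda$ of size $h$, and $S=\Lambda\setminus T$.

**Definition 2.** The matrix $X$ is *flat* if, for every $T$,

$$\|X_T\|_F^2\le(1+\eta)hr,\qquad(1-\eta)kI\preceq X_S^TX_S\preceq X^TX\preceq(1+\eta)kI.$$

**Lemma 7.** *Let $X_\Lambda$ be standard Gaussian. If $r\to\infty$, then $X$ is flat with probability $1-o(1)$. If $r$ is constant, then $X$ is flat with probability at least $e^{-Kk}$ for large $k$.*

*Proof:* Suppose $r\to\infty$. The first condition fails with probability at most $2^ke^{-\eta^2hr/8}=o(1)$. For the second, apply (F3) with $u=\eta\sqrt k/4$ to $X_\Lambda$ and to each $X_S$. The union bound succeeds for small $\beta$, because $\log\binom kh\le(\beta\log(e/\beta)+o(1))k$.

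Suppose $r$ is constant. Condition on every row of $X_\Lambda$ having squared norm in $[r,(1+\eta/2)r]$, an event of probability $e^{-Kk}$. The rows remain i.i.d. and rotation invariant. Thus $X^TX/k\to aI$ in probability, for some $a\in[1,1+\eta/2]$. The first condition now holds automatically. The second follows because $X_T^TX_T\preceq2hrI\preceq(\eta k/2)I$ for small $\beta$. □

**Lemma 8.** *Uniformly over flat $X$, with probability $1-o(1)$ every $T$ satisfies*

$$\sigma_{\min}^2(\Phi_T)\ge(1-\eta)m,\qquad\sigma_{\min}^2(P_T^\perp Y)\ge(1-\eta)^2mk,\tag{7}$$

$$\|\Phi_T^TY\|_F^2\le hmk\,\big[(1+O(\eta))\,r(1+x)+K\big].\tag{8}$$

*Proof:* Given $\Phi_T$, the matrix $P_T^\perp Y$ is, in a suitable basis, an $(m-h)\times r$ standard Gaussian matrix times $(X_S^TX_S)^{1/2}$. Both parts of (7) follow from (F3) with $u=\eta\sqrt m/4$ and the union bound used above.

Let $Q=X_\Lambda(X^TX)^{-1/2}$, $G=\Phi_\Lambda Q$ and $U=U_\emptyset$. With probability $1-o(1)$ we have $\|G\|^2\le(1+\eta)m$, and hence $\|Y\|^2\le(1+\eta)^2mk$. Condition on such a $G$. Then $U^T\Phi_\Lambda$ has the law of $U^TGQ^T+H(I-QQ^T)$, where $H$ is an $r\times k$ standard Gaussian matrix. By flatness,

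$$\mathbb E\|U^T\Phi_T\|_F^2\le\|G\|^2\|Q_T\|_F^2+hr\le(1+O(\eta))hr(1+x).$$

The norm $\|U^T\Phi_T\|_F$ is 1-Lipschitz in $H$. By (F4), except with probability $2^ke^{-2k}$, it exceeds its mean by at most $2\sqrt k$ for every $T$. Square this bound using $(a+a')^2\le(1+\eta)a^2+(1+1/\eta)a'^2$ and $k\le h/\beta$. Multiplying by $\|Y\|^2$ gives (8). □

**Lemma 9.** *Let $n\ge2k$ and $D\le(1-\epsilon)\log n$, and let $X$ be flat. With probability $1-o(1)$, RA-OMP and RA-ORMP each select an incorrect atom within $h$ iterations.*

*Proof:* Run the algorithm for $h$ steps on the correct atoms alone, obtaining $\Omega_0\subset\dots\subset\Omega_h=T$. Let $e_0,\dots,e_{h-1}$ be the Gram–Schmidt basis of the selected atoms. We have

$$\|U_{\Omega_j}^Te_j\|^2=e_j^TY(Y^TP_{\Omega_j}^\perp Y)^{-1}Y^Te_j$$

and $P_{\Omega_j}^\perp\succeq P_T^\perp$. Therefore

$$\sum_{j<h}\|U_{\Omega_j}^Te_j\|^2\le\frac{\|P_TY\|_F^2}{\sigma_{\min}^2(P_T^\perp Y)}\le\frac{\|\Phi_T^TY\|_F^2}{\sigma_{\min}^2(\Phi_T)\,\sigma_{\min}^2(P_T^\perp Y)}.$$

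With probability $1-o(1)$, every correct atom has squared norm at most $(1+\eta)m$. The winning score at step $j$ is then at most $(1+\eta)m\|U_{\Omega_j}^Te_j\|^2$ for either algorithm. By Lemma 8, some step has winning score at most $t/(1+\eta)$, where $t$ is deterministic and

$$r(1+x)\le t\le(1+O(\eta))r(1+x)+K.$$

Condition on the restricted run and take the first such step. An incorrect atom $g$ beats the winner if $\|U_{\Omega_j}^Tg\|^2>t$ and $\|P_{\Omega_j}^\perp g\|^2\le(1+\eta)(m-j)$. These events are independent across incorrect atoms, and each has probability

$$p\ge c_0t^{-1}e^{-\Psi(t)}-e^{-\eta^2m/16}.$$

By (3) and $\Psi'\le\frac12$, we have $\Psi(t)\le(1+O(\eta))D+K$ and $t=O(D)+K$. Also $D\le rx/2=o(m)$, so the subtracted term is negligible compared with the first. For small $\eta$ and large $n$, it follows that $p\ge n^{-1+\epsilon/2}$.

The full run agrees with the restricted run until its first error. It therefore avoids an error for $h$ steps with probability at most $o(1)+e^{-(n-k)p}=o(1)$. □

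One error need not prevent recovery. The next lemma shows that, below the smaller threshold, a greedy pursuit misses most of the support. Its proof uses the standard device of a change of measure with a truncated likelihood ratio.

**Lemma 10.** *Let $n/k\to\infty$ and $D\le(1-\epsilon)\log(n/k)$. Let $X_\Lambda$ be standard Gaussian, conditioned on flatness. Consider a greedy pursuit with block size $b=o(k)$ that selects at most $J=k(n/k)^{\epsilon/4}$ atoms. With probability $1-o(1)$ it selects fewer than $h$ correct atoms.*

*Proof:* Let $\mathcal B_T$ be the event that the pursuit, given $Y$ but offered only the atoms in $T\cup\Lambda^c$, selects at least $h-b$ members of $T$.

Suppose the full run selects $h$ correct atoms. When it first has at least $h-b$ of them, it has at most $h$. Choose $T$ to contain those atoms. Withholding the correct atoms outside $T$ does not change the run up to that time, so $\mathcal B_T$ occurs.

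Let $\mathbb P_T$ be the joint law of $X_S$, $\Phi_{T\cup\Lambda^c}$, $Y$ and the random ordering, for *unconditioned* Gaussian $X_\Lambda$. Let $\nu_T$ be the law obtained by replacing $Y$ with $\Phi_SX_S$. Under $\nu_T$, the offered atoms are i.i.d. and independent of $Y$. Given its size, the selected set is therefore uniformly distributed, and

$$\nu_T(\mathcal B_T)\le2^h\left(\frac J{n-k}\right)^{h-b}.\tag{9}$$

Let $(\lambda_a,w_a)$, $1\le a\le r$, be orthonormal eigenpairs of $X_S^TX_S$, and put $y_a=Yw_a$. Given $X_S$ and the offered atoms, the $y_a$ are independent centred Gaussian vectors. Their covariances are $\lambda_aI+\Phi_T\Phi_T^T$ under $\mathbb P_T$ and $\lambda_aI$ under $\nu_T$. The Woodbury identity gives

$$\log\frac{d\mathbb P_T}{d\nu_T}=\frac12\sum_{a=1}^r\left[\frac{y_a^T\Phi_T(\lambda_aI+\Phi_T^T\Phi_T)^{-1}\Phi_T^Ty_a}{\lambda_a}-\log\det\left(I+\frac{\Phi_T^T\Phi_T}{\lambda_a}\right)\right].$$

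If $X$ is flat and (7) and (8) hold, this is at most

$$\frac{\|\Phi_T^TY\|_F^2}{2(1-\eta)^2k(k+m)}-\frac{hr}2\log\left(1+\frac{1-\eta}{1+\eta}\,x\right)\le h\big[(1+O(\eta))D+K\big].$$

Here (3) absorbs the errors of order $\eta hrx$. For small $\eta$, the right side is at most $z=h(1-\epsilon/2)\log(n/k)+Kh$.

The event that $X$ is flat, that (7) and (8) hold, and that $\mathcal B_T$ occurs thus has unconditioned probability at most $e^z\nu_T(\mathcal B_T)$. Sum over $T$ and divide by the probability of flatness. By Lemmas 7 and 8 and (9), the probability of selecting $h$ correct atoms is at most

$$o(1)+\exp\Big\{Kk+\big[h(1-\epsilon/2)-(h-b)(1-\epsilon/4)\big]\log(n/k)\Big\}.$$

This tends to zero because $h\ge\beta k$, $b=o(k)$ and $n/k\to\infty$. □

Define the *worst-case success probability* of an algorithm as the infimum of its probability of returning $X$, taken over fixed $X\in\mathbb R^{n\times r}$ in general position with $k$ nonzero rows. The upper and lower bounds now meet.

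**Theorem 11 (Sharp thresholds).** *Let $k\to\infty$ with $n\ge2k$, $1\le r<k$ and $\min\{r,\log n\}=o(k)$. Fix $\epsilon\in(0,1)$.*

*(a) Consider RA-OMP+MUSIC, or RA-OMP or RA-ORMP limited to $k$ iterations. The worst-case success probability tends to 1 if $m\ge(1+\epsilon)m^*(\log n)$, and to 0 if $m\le(1-\epsilon)m^*(\log n)$.*

*(b) If $n/k\to\infty$ and $m\ge(1+\epsilon)m^*(\log(n/k))$, then the worst-case success probability of RA-OMP and of RA-ORMP tends to 1, and $k+o(k)$ iterations suffice.*

*(c) If $n/k\to\infty$ and $m\le(1-\epsilon)m^*(\log(n/k))$, then it tends to 0 for both algorithms, however long they run. It also tends to 0 for every greedy pursuit with block size $o(k)$ that selects at most $k(n/k)^{\epsilon/4}$ atoms.*

*If $r\to\infty$, all the failure statements also hold for standard Gaussian $X_\Lambda$.*

*Proof:* Let $L_0=\log n$ in (a), and $L_0=\log(n/k)$ in (b) and (c).

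Suppose $m\ge(1+\epsilon)m^*(L_0)$. Then $m\ge(1+\epsilon)k$, and (3) gives

$$D\ge(1+\epsilon)L_0,\qquad \frac{L_0}m\le\frac{\min\{\log n,r\}}k\to0.$$

Take $\delta=1/L_0$, with $v=1$ in (a) and $v=\lceil k/L_0^2\rceil$ in (b). Then $L\le L_0+O(\log L_0)$, $vL=o(m)$ and $v=o(k)$. Theorem 5 eventually applies with $\epsilon/2$ in place of $\epsilon$.

Suppose instead that $m\le(1-\epsilon)m^*(L_0)$. It suffices to show that every subsequence has a further subsequence along which the success probability tends to zero.

If $m<k$, take Gaussian $X_\Lambda$. Given $\Phi$ and $Y$, its component in the null space of $\Phi_\Lambda$ has a continuous law, so every algorithm fails almost surely.

If $m\ge k$, then $m^*(L_0)=k\psi^{-1}(2L_0/r)$, and (3) gives $D\le(1-\epsilon)L_0$. Also $r\le7D\le7\log n$, so $r=o(k)$. Pass to a subsequence on which $r$ is constant or tends to infinity. Draw Gaussian $X_\Lambda$ conditioned on flatness, which is almost surely in general position.

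In (a), Lemma 9 gives an error among the first $h\le k-r$ selections, so the final $k$ indices cannot contain $\Lambda$. Part (c) follows from Lemma 10. That lemma covers RA-OMP and RA-ORMP because they select at most $m\le7k\log(n/k)$ atoms. When $r\to\infty$, Lemma 7 removes the conditioning. □

## VI. Relation to Numerical Results

The experiments in [1] used Gaussian $X_\Lambda$ and held $m/k$ fixed. For fixed $m/k>1$ and $\log n=o(k)$, Theorem 11 proves that the limiting boundary is the line

$$r=\frac{2L}{m/k-\log(1+m/k)}.$$

Here $L=\log n$ for recovery in $k$ selections. For unrestricted runs with $n/k\to\infty$, $L=\log(n/k)$. At the ratios $m/k=3/2$ and $2$ used in [1], the slopes are approximately $3.43$ and $2.22$ in natural logarithms. Those experiments had $k=20$, which is too small to test the limiting constants, and we report no new simulations.

## VII. Conclusion

The order bound (1) can be replaced by the exact threshold (2). Allowing $o(k)$ extra iterations changes $\log n$ to $\log(n/k)$, and RA-OMP and RA-ORMP are then optimal to first order among the greedy pursuits of Theorem 11(c). Column normalization does not move these thresholds, but it allows RA-ORMP to work with only a logarithmic excess over $k$.

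The results concern noiseless data and a matrix $X$ independent of $\Phi$. The lower bounds beyond $m\ge k$ apply to greedy pursuits and not to all decoders. When $r$ is proportional to $k$ and $n$ is at least exponential in $k$, Theorems 5 and 6 still hold, but we have not determined the sharp constant.

## References

[1] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, pp. 427–430, 2012.

[2] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

[3] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, pp. 278–301, 2012.

[4] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3613–3641, 2012.

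[5] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996, pp. 1688–1691.

[6] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, pp. 4655–4666, 2007.

[7] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 3, pp. 1010–1021, 2012.

[8] K. S. Kim and S.-Y. Chung, "Greedy subspace pursuit for joint sparse recovery," arXiv:1601.07087, 2016.

[9] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 5072–5096, 2020.

[10] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

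[11] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] S. Zuyev, "Stopping sets: Gamma-type results and hitting properties," *Adv. Appl. Probab.*, vol. 31, no. 2, pp. 355–366, 1999.

[15] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.
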